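# Sharp Exponents for the Euclidean Distance to LMI Analytic Centers on the Central Path with Random Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum determinant problems over linear matrix inequalities (LMIs) are solved up to a log-determinant gap $\epsilon$, although the object of interest is often the matrix itself. Roig-Solvas and Sznaier converted this gap into a bound on the normalized Frobenius error, of order $\epsilon^{1/3}$ in closed form and $\epsilon^{1/2}$ in terms of the Lambert function. They found their bound conservative when covering Gaussian points with an ellipsoid. We determine how much can be gained at exact points of the logarithmic central path when the data are random. For their covering problem, with any fixed dimension $N\ge2$ and number of points $M\ge N+2$, the root mean square error has exact order $\epsilon^{3/4}$. For a bounded LMI without auxiliary variables and with a Gaussian constant term, the error is at most $K\epsilon$. On the event that the optimizer has a given norm bound, $K$ has a $1/t$ tail with an explicit polynomial constant, and this order is sharp. With auxiliary variables the gain can vanish. For each $\epsilon=4^{-k}$ we construct a problem with $O(k)$ inequalities and coefficients $O(k^2)$ whose error is at least $c\sqrt\epsilon/k$ with constant probability, despite unit Gaussian noise in every right-hand side.

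## 1. Introduction

Ellipsoidal estimation, invariant set computation and experiment design all lead to maximizing a determinant over an LMI [15]. We write this *maxdet* problem as

$$
\min_{w=(X,z)}\ f(w)=-\log\det X\qquad\text{s.t.}\qquad S=B+\mathcal A(w)\succeq0,\quad X\succ0. \tag{1.1}
$$

Here $X$ is a symmetric $N\times N$ matrix and $z$ is a possibly empty vector of auxiliary variables. The map $\mathcal A$ is linear, with values in a space $\mathbb V$ of block diagonal symmetric $m\times m$ matrices with fixed block sizes. We put $d=\dim\mathbb V$. We assume throughout that the LMI is *bounded*, meaning that no nonzero $w$ has $X\succeq0$ and $\mathcal A(w)\succeq0$. We denote by $\Omega$ the open set of those $B$ for which (1.1) is strictly feasible.

For $B\in\Omega$ the optimal matrix $X_*$ is unique. Interior point methods approach it along the central path $w_\mu=(X_\mu,z_\mu)$, which minimizes $f-\mu\log\det S$. This path is smooth in $(B,\mu)$, and $X_\mu\to X_*$ as $\mu\to0$. Duality certifies that $X_\mu$ has log-determinant gap at most $\epsilon=m\mu$ [15]. We study

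$$
\operatorname{err}(\epsilon)=\frac{\|X_*-X_\mu\|_F}{\|X_\mu\|_2},\qquad K=\sup_{0<\epsilon\le1/2}\frac{\operatorname{err}(\epsilon)}{\epsilon}. \tag{1.2}
$$

Roig-Solvas and Sznaier [11] proposed this normalized error as a termination criterion. For every feasible matrix with gap at most $\epsilon$, they bounded it by

$$
\frac{1+W_0(-e^{-1-\epsilon})}{-W_0(-e^{-1-\epsilon})}\ \le\ \frac{\sqrt[3]{1-e^{-\epsilon}}}{1-\sqrt[3]{1-e^{-\epsilon}}},
$$

where $W_0$ is the principal branch of the Lambert function. The two sides behave like $\sqrt{2\epsilon}$ and $\epsilon^{1/3}$. They tested the criterion on the smallest ellipsoid covering Gaussian points and observed that it was conservative.

The two extreme rates for a single instance are classical. Without strict complementarity, a barrier path can converge as slowly as $\sqrt\mu$ [17]; see [10, 14] for degenerate semidefinite programs. With strict complementarity, which holds generically [1], the semidefinite central path converges at rate $O(\mu)$ [9]. The constant in that rate depends on the instance, and its distribution is needed for a termination rule. The closest probabilistic work we know is the smoothed analysis of termination in linear programming by Spielman and Teng [13], which also perturbs the constraint matrix. Other probabilistic analyses concern condition numbers and running times [2, 5, 19]. We are not aware of an earlier determination of the tail or the moments of (1.2).

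In this work we find how far the exponent can be raised. For the test problem of [11], with fixed $N\ge2$ and $M\ge N+2$, we prove that as $\epsilon\to0$,

$$
\mathbb E\operatorname{err}(\epsilon)\asymp\epsilon\log\frac1\epsilon,\qquad
\big(\mathbb E\operatorname{err}(\epsilon)^p\big)^{1/p}\asymp\epsilon^{\frac12+\frac1{2p}}\quad(p>1). \tag{1.3}
$$

The symbol $\asymp$ hides positive constants depending on $M,N,p$. In particular, the root mean square exponent is exactly $3/4$. We prove corresponding upper bounds for every bounded LMI in $X$ alone with a Gaussian constant term, restricted to an event $\|X_*\|_2\le R$. We then show that auxiliary variables rule out every exponent above $1/2$ with polynomial constants. All these results concern exact central points, and not the iterates of a particular solver.

Section 2 bounds the error by a quantity attached to the tangent of the path, and Section 3 estimates that quantity. Section 4 gives the bound for general LMIs and shows that it is sharp. Section 5 constructs the example with auxiliary variables, Section 6 proves (1.3), and Section 7 lists open questions.

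## 2. Bound Derivation

We use the trace inner product. For positive definite $X,X'$, let

$$
D(X,X')=\langle X-X',\,X'^{-1}-X^{-1}\rangle=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j},
$$

where the $\lambda_j$ are the eigenvalues of $X^{-1/2}X'X^{-1/2}$. This quantity is symmetric and invariant under congruence.

Fix a reference parameter $\nu>0$, write $S_\nu$ for the slack at $w_\nu$, and set $\tilde{\mathcal A}=S_\nu^{-1/2}\mathcal A(\cdot)S_\nu^{-1/2}$. For $\mu>\nu$ put

$$
\tau=\mu/\nu,\qquad \hat S=S_\nu^{-1/2}S_\mu S_\nu^{-1/2},\qquad \hat Z=\tau\hat S^{-1}.
$$

The stationarity condition $\nabla f(w_\mu)=\mu\mathcal A^*(S_\mu^{-1})$ gives

$$
\hat S-I=\tilde{\mathcal A}(w_\mu-w_\nu),\qquad \nabla f(w_\mu)-\nabla f(w_\nu)=\nu\tilde{\mathcal A}^*(\hat Z-I). \tag{2.1}
$$

Pairing these identities yields

$$
D(X_\mu,X_\nu)=\nu\big(m+m\tau-\operatorname{Tr}\hat S-\operatorname{Tr}\hat Z\big). \tag{2.2}
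$$

We first record the square-root bound in the form that we need.

**Lemma 2.1.** *For $0<\nu<\mu$ we have $D(X_\mu,X_\nu)\le m\mu$. If $\epsilon=m\mu\le1$, then $X_*/3\preceq X_\mu\preceq3X_*$ and*

$$
\operatorname{err}(\epsilon)\le\|X_\mu^{-1/2}X_*X_\mu^{-1/2}-I\|_F\le\sqrt{3D(X_\mu,X_*)}\le\sqrt{3\epsilon}.
$$

*Proof.* Since $s+\tau/s\ge2\sqrt\tau$, the right side of (2.2) is at most $\nu m(\sqrt\tau-1)^2\le m\mu$. Letting $\nu\to0$ gives $D(X_\mu,X_*)\le\epsilon$. Finally, $(\lambda-1)^2/\lambda\le1$ forces $1/3<\lambda<3$. The first inequality in the display is submultiplicativity, as in [11]. ∎

### 2.1. The error in terms of the tangent

Let $H=\nabla^2f(w_\nu)$. For a direction $\delta=(\delta_X,\delta_z)$, write

$$
|\delta|=\langle\delta,H\delta\rangle^{1/2}=\|X_\nu^{-1/2}\delta_XX_\nu^{-1/2}\|_F.
$$

For $Y\in\mathbb V$ define

$$
\delta_Y=(H/\nu+\tilde{\mathcal A}^*\tilde{\mathcal A})^{-1}\tilde{\mathcal A}^*Y,\qquad PY=\tilde{\mathcal A}\delta_Y,\qquad \bar PY=Y-PY.
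$$

The inverse exists because the LMI is bounded. The operators $P$ and $\bar P$ are self-adjoint and positive semidefinite. The normal equations of least squares give

$$
\langle Y,\bar PY\rangle=\min_\delta\big(\|Y-\tilde{\mathcal A}\delta\|_F^2+|\delta|^2/\nu\big),\qquad H\delta_Y=\nu\tilde{\mathcal A}^*\bar PY, \tag{2.3}
$$

$$
|\delta_Y|^2=\nu\langle PY,\bar PY\rangle\le\nu\min\{\langle Y,PY\rangle,\langle Y,\bar PY\rangle\}. \tag{2.4}
$$

The direction $\delta_I$ is the derivative of $w_\nu$ with respect to $\log\nu$. We set

$$
\Gamma=PI,\qquad \eta(\nu)=\|\Gamma-\Gamma^2\|_2.
$$

For linear inequalities, the diagonal entries of $\Gamma$ are versions of the indicators used to identify active constraints [6]. The next lemma shows that $\eta$ at one point controls the preceding part of the path.

**Lemma 2.2.** *For $0<\nu<\mu\le1/m$,*

$$
D(X_\mu,X_\nu)\le9m\mu^2\,\eta(\nu)/\nu.
$$

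*Proof.* Write $D=D(X_\mu,X_\nu)$, $\eta=\eta(\nu)$ and $a=m\nu\tau^2\eta$. We must show that $D\le9a$. If $\tau\eta\ge1$, then $D\le m\mu\le a$. We may therefore assume that $\tau\eta<1$.

Put $A_1=I+(\tau-1)(I-\Gamma)$ and $A_2=I+(\tau-1)\Gamma$. The eigenvalues of $\Gamma$ lie in $[-\eta,1+\eta]$, so these commuting matrices are positive definite. Moreover,

$$
A_1A_2=\tau I+(\tau-1)^2(\Gamma-\Gamma^2)\succeq\tau(1-\tau\eta)I.
$$

In their common eigenbasis we have $\hat S_{ii}\hat Z_{ii}\ge\tau$. The arithmetic–geometric mean inequality then gives

$$
\langle A_1,\hat S\rangle+\langle A_2,\hat Z\rangle\ge2m\tau\sqrt{1-\tau\eta}\ge2m\tau(1-\tau\eta).
$$

Substituting into (2.2), we obtain

$$
D\le(\tau-1)\,\nu\big[\langle\Gamma,\hat Z-I\rangle+\langle I-\Gamma,\hat S-I\rangle\big]+2a. \tag{2.5}
$$

Let $U=X_\nu^{-1/2}(\delta_I)_XX_\nu^{-1/2}$ and $Y=X_\nu^{-1/2}X_\mu X_\nu^{-1/2}$. By (2.1) and (2.3),

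$$
\nu\langle\Gamma,\hat Z-I\rangle=\langle U,I-Y^{-1}\rangle,\qquad \nu\langle I-\Gamma,\hat S-I\rangle=\langle U,Y-I\rangle.
$$

By (2.4), $\|U\|_F^2=\nu\operatorname{Tr}(\Gamma-\Gamma^2)\le\nu m\eta$. Since $D\le1$, we also have $\|Y-Y^{-1}\|_F^2\le D(D+4)\le5D$. Thus (2.5) gives $D\le\sqrt{5aD}+2a$, which implies $D\le9a$. ∎

## 3. Bounds on the Tangent

It remains to show that $\eta(\nu)/\nu$ is rarely large as $\nu\to0$. We bound it using a nonnegative quantity whose mean can be estimated by integration by parts. This device comes from Wegner's estimate for the density of states of a random operator [16]. The measure of a nearly degenerate set also plays a role in interior point methods for optimal control [12].

Suppose that at the point $w_\nu$,

$$
\|\mathcal A\delta\|_F\le\kappa|\delta|\quad\text{for all }\delta. \tag{3.1}
$$

This is the condition that fails when there are auxiliary variables. Fix $t>0$, and take $\nu$ small enough that $\beta=\nu t^2<1$. Set $s_-=\kappa\nu t$, $s_+=\kappa/t$ and

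$$
g(s)=\frac{2\kappa}{t}\Big(\arctan\frac{s}{s_-}+\arctan\frac{s}{s_+}\Big).
$$

Its derivative is

$$
g'(s)=\frac{2/\beta}{1+(s/s_-)^2}+\frac{2}{1+(s/s_+)^2}.
$$

Hence, for $s\ge0$,

$$
0\le g\le\frac{2\pi\kappa}t,\qquad 0<g'\le\frac4\beta,\qquad sg'(s)\le\frac{2\kappa}t, \tag{3.2}
$$

$$
g'\ge\frac1\beta\ \text{ on }[0,s_-],\qquad g'(s)\ge1+\frac{\nu\kappa^2}{s^2}\ \text{ on }[s_-,s_+]. \tag{3.3}
$$

Diagonalize $S_\nu$ block by block, with eigenvalues $s_i$. Let $E_{ij}$ be the standard orthonormal basis of $\mathbb V$ in this eigenbasis, indexed by pairs $i\le j$ in the same block. Let $g[s_i,s_j]$ be the divided difference of $g$, equal to $g'(s_i)$ when $s_i=s_j$. Define

$$
\Phi_\nu=\sum_{i\le j}g[s_i,s_j]\,\langle E_{ij},\bar PE_{ij}\rangle.
$$

Every term of this sum is nonnegative.

**Lemma 3.1.** *If (3.1) holds and $\Phi_\nu<1$, then $\eta(\nu)\le4m\nu t^2$.*

*Proof.* By (3.1), the number $\alpha=\langle E_{ii},\tilde{\mathcal A}\delta\rangle$ satisfies $|\alpha|\le\kappa|\delta|/s_i$. Therefore (2.3) gives

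$$
\langle E_{ii},\bar PE_{ii}\rangle\ge\min_\alpha\Big((1-\alpha)^2+\frac{\alpha^2s_i^2}{\nu\kappa^2}\Big)=\frac1{1+\nu\kappa^2/s_i^2}.
$$

By (3.3), no eigenvalue of $S_\nu$ lies in $[s_-,s_+]$. Let $\Pi_-$ and $\Pi_+$ be the spectral projectors below and above this interval, and let $\mathbb V_\pm=\Pi_\pm\mathbb V\Pi_\pm$.

Again by (3.3), the compression of $\bar P$ to $\mathbb V_-$ has trace at most $\beta$. Thus

$$
\langle Y,\bar PY\rangle\le\beta\|Y\|_F^2\qquad(Y\in\mathbb V_-). \tag{3.4}
$$

For $Y\in\mathbb V_+$, (3.1) gives $|\langle Y,\tilde{\mathcal A}\delta\rangle|\le t\|Y\|_F|\delta|$. We apply this with $\delta=\delta_Y$, and then with $\delta=\delta_{Y'}$ for $Y'\in\mathbb V_-$. Using (2.4) and (3.4), we get

$$
\langle Y,PY\rangle\le\beta\|Y\|_F^2,\qquad |\langle Y,PY'\rangle|\le\beta\|Y\|_F\|Y'\|_F\qquad(Y\in\mathbb V_+,\ Y'\in\mathbb V_-). \tag{3.5}
$$

Let $\Delta=\Gamma-\Pi_-=P\Pi_+-\bar P\Pi_-$, and note that $\|\Pi_-\|_F+\|\Pi_+\|_F\le\sqrt{2m}$. Since $P^2\preceq P$ and $\bar P^2\preceq\bar P$, (3.4) and (3.5) give $\|\Delta\|_F\le\sqrt{2m\beta}$. Testing $\Delta$ against unit vectors of $\mathbb V_\pm$, the same inequalities and Cauchy–Schwarz give $\|\Pi_\pm\Delta\Pi_\pm\|_F\le\beta\sqrt{2m}$. Finally,

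$$
\Gamma-\Gamma^2=\Pi_+\Delta\Pi_+-\Pi_-\Delta\Pi_--\Delta^2.
$$

Hence $\eta\le\beta\sqrt{2m}+2m\beta\le4m\beta$. ∎

Combining the last two lemmas gives a bound that is uniform along the path.

**Theorem 3.2.** *Let the data of (1.1) be random, and fix $\kappa,t>0$. Let $\mathcal E$ be an event on which $B\in\Omega$ and (3.1) holds for all sufficiently small $\nu$. Then*

$$
\mathbb P\big(\mathcal E,\ D(X_\mu,X_*)>36t^2(m\mu)^2\text{ for some }\mu\le1/m\big)\le\liminf_{n\to\infty}\mathbb E[\mathbf 1_{\mathcal E}\Phi_{1/n}].
$$

*Proof.* Suppose that $\mathcal E$ occurs and $\Phi_{1/n}<1$ for infinitely many $n$. Along these values, Lemmas 2.2 and 3.1 give $D(X_\mu,X_{1/n})\le36t^2(m\mu)^2$ whenever $1/n<\mu\le1/m$. The bound passes to the limit. On the event in the statement we therefore have $\liminf\Phi_{1/n}\ge1$, and Fatou's lemma finishes the proof. ∎

## 4. Final Bound

Let $G$ be a standard Gaussian vector of $\mathbb V$. Let $\|\mathcal A\|$ be the operator norm with respect to Frobenius norms.

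**Theorem 4.1.** *Suppose that (1.1) is bounded and has no auxiliary variables. Let $B=\bar B+\sigma G$, with $\bar B\in\mathbb V$ arbitrary. For all $\sigma,R,t>0$,*

$$
\mathbb P\big(B\in\Omega,\ \|X_*\|_2\le R,\ K>t\big)\le\frac{66\sqrt{md}\,\|\mathcal A\|R}{\sigma t}.
$$

*Proof.* Let $\mathcal E=\{B\in\Omega,\ \|X_*\|_2\le R\}$ and fix $\kappa>\|\mathcal A\|R$. Since $\|\delta\|_F\le\|X_\nu\|_2|\delta|$, condition (3.1) holds on $\mathcal E$ for all small $\nu$.

Fix $\nu$ and consider the vector field $V(B)=g(S_\nu(B))$ on $\Omega$. Differentiating the stationarity condition gives

$$
S_\nu^{-1/2}\,dS_\nu\,S_\nu^{-1/2}=\bar P\big(S_\nu^{-1/2}\,dB\,S_\nu^{-1/2}\big).
$$

Congruence by $S_\nu^{-1/2}$ is diagonal in the basis $E_{ij}$. The derivative of $S\mapsto g(S)$ is also diagonal in this basis, with entries $g[s_i,s_j]$, by the Daleckii–Krein formula [4, Chapter V]. Consequently,

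$$
\operatorname{div}V=\Phi_\nu.
$$

To integrate by parts on $\Omega$, let $\phi(B)=\min_w(f-\nu\log\det S)$. Its gradient is $-\nu S_\nu^{-1}$. It tends to $+\infty$ at every boundary point of $\Omega$. Indeed, the feasible sets are uniformly bounded for bounded $B$, so an upper bound on $\phi$ would produce a strictly feasible limit point.

Choose a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_n=\chi(\phi/n)$ on $\Omega$ and $\chi_n=0$ elsewhere. Since $V\succeq0$, we have $\langle\nabla\chi_n,V\rangle\ge0$. If $\rho$ is the density of $B$, the divergence theorem for $\rho\chi_nV$ gives

$$
\int\rho\chi_n\Phi_\nu\le\int_\Omega\|\nabla\rho\|_F\|V\|_F\le\frac{\sqrt d}{\sigma}\cdot\frac{2\pi\kappa\sqrt m}{t}.
$$

There is no contribution from infinity because $V$ is bounded. Letting $n\to\infty$, the same bound holds for $\mathbb E[\mathbf 1_\Omega\Phi_\nu]$.

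By Theorem 3.2 and Lemma 2.1,

$$
\mathbb P(\mathcal E,\ K>6\sqrt3\,t)\le\frac{2\pi\kappa\sqrt{md}}{\sigma t}.
$$

Rescale $t$, let $\kappa\downarrow\|\mathcal A\|R$, and use $12\sqrt3\,\pi<66$. ∎

Moment bounds follow by integration. If $0\le Z\le A\sqrt\epsilon$ and $\mathbb P(Z>x)\le C\epsilon/x$ for all $x>0$, then

$$
\mathbb EZ^p\le\frac{p}{p-1}CA^{p-1}\epsilon^{(p+1)/2}\quad(p>1),\qquad \mathbb EZ=O\Big(\epsilon\log\frac1\epsilon\Big). \tag{4.1}
$$

For $\epsilon\le1/2$ this applies to $Z=\mathbf 1_{\mathcal E}\operatorname{err}(\epsilon)$, with $A=\sqrt3$. The next example shows that the dependence on $\sigma t$ in Theorem 4.1 is sharp.

**Theorem 4.2.** *Let $N=2$ and $0<\sigma\le1/4$, and take the constraints*

$$
X_{11}\le1+\sigma G_1,\qquad X_{22}\le1+\sigma G_2,\qquad X_{12}+\sigma G_3\ge0.
$$

*For $\sqrt\epsilon\le h\le\sigma$, with probability at least $0.3\,h/\sigma$ the problem is strictly feasible, $\|X_*\|_2\le3/2$, and $\operatorname{err}(\epsilon)\ge\epsilon/(130h)$.*

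*Proof.* The event $\{|G_1|\le2,\ |G_2|\le2,\ 0\le\sigma G_3\le h\}$ has probability at least $0.91\cdot0.34\,h/\sigma$. On this event, Hadamard's inequality gives $X_*=\operatorname{diag}(1+\sigma G_1,1+\sigma G_2)$. Also $\det X_\mu\ge e^{-\epsilon}/4\ge1/5$ and $\|X_\mu\|_2\le3$.

Stationarity with respect to $x=(X_\mu)_{12}$ reads $2x(x+\sigma G_3)=\mu\det X_\mu$. Hence $x>0$ and $x(x+h)\ge\epsilon/30$. Since $h^2\ge\epsilon$, this forces $x\ge\epsilon/(60h)$. Finally, $\operatorname{err}(\epsilon)\ge\sqrt2\,x/3$. ∎

## 5. A Lower Bound with Auxiliary Variables

We now show that Theorem 4.1 fails by an exponential factor when auxiliary variables are allowed. A short chain of inequalities can describe a polygon with exponentially many vertices. We use the folding construction of Ben-Tal and Nemirovski [3], with the weights of Yarotsky's approximation of a parabola [18]. Huiberts, Lee and Zhang [7] used such formulations for smoothed lower bounds on the simplex method. Here we must show that the vertices survive the noise and that the central path stays away from them.

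Fix $k\ge1$ and set

$$
m=2k+2,\qquad r=2^{-k},\qquad \Lambda=3m^2,\qquad c_j=2-\frac{j}{k+1}.
$$

Take $N=2$, write $x=X_{11}$ and $y=X_{22}$, and impose

$$
\begin{aligned}
(z_0-x)/10+G_0&\ge0,\\
\Lambda\big(z_j\pm(2z_{j-1}-c_j)\big)+G_j^\pm&\ge0\qquad(1\le j\le k),\\
\Lambda\Big(8-y-2z_0-\sum_{j=1}^k4^{-j}z_j\Big)+G_\infty&\ge0.
\end{aligned}\tag{5.1}
$$

The $m$ noise variables are independent standard Gaussians. All deterministic coefficients have absolute value at most $24m^2$. The system is bounded: a recession direction has $x,y,z_j\ge0$, and the last row forces them all to vanish. The entry $X_{12}$ does not appear in (5.1), so it is zero at the optimum and on the central path. Put $\xi=10G_0$.

**Lemma 5.1.** *Suppose that every noise variable other than $G_0$ has absolute value at most $m$. There are $y_0\in[7,9]$ and a convex piecewise linear function $\psi$, both independent of $\xi$, such that (5.1) is solvable for $z$ exactly when*

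$$
y\le y_0-\psi(x-\xi).
$$

*The function $\psi$ has $2^k$ pieces. Its slopes lie in $(1,3)$, and consecutive slopes differ by $2r$. Each piece contains a subinterval of $[0,2]$ of length $r$, and $0\le\psi\le6$ on $[0,2]$.*

*Proof.* The $j$th pair of rows reads

$$
z_j\ge\beta_j+|2z_{j-1}-c_j+\alpha_j|,\qquad |\alpha_j|,|\beta_j|\le\frac1{3m}.
$$

Set $\beta_0=0$, $v_j=2^{-j}(z_j-\beta_j)$ and $d_j=2^{-j}(c_j-\alpha_j-2\beta_{j-1})$. With $u=x-\xi$, the system becomes

$$
v_0\ge u,\qquad v_j\ge|v_{j-1}-d_j|,\qquad y\le y_0-2v_0-\sum_{j=1}^k2^{-j}v_j,
$$

where $|y_0-8|\le1$. We have $|2^jd_j-c_j|\le1/m$, while $c_j-c_{j+1}=2/m$. Therefore

$$
2\ge2d_1\ge4d_2\ge\dots\ge2^kd_k\ge1. \tag{5.2}
$$

Let $\psi(u)$ be the minimum of $2v_0+\sum_{j\ge1}2^{-j}v_j$ under the constraints on $v$. This function is convex. By backward induction, the least cost of $v_{j+1},\dots,v_k$ is a $(2^{-j}-2^{-k})$-Lipschitz function of $v_j$. Adding the cost of $v_j$ makes it increasing, so all constraints on $v$ are tight at the minimum. It follows that, away from finitely many points,

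$$
\psi'(u)=2+\sum_{j=1}^k2^{-j}e_1\cdots e_j,\qquad e_j=\operatorname{sign}(v_{j-1}-d_j).
$$

The $2^k$ possible values lie in $(1,3)$ and are spaced by $2r$.

To realize a given sign pattern, let $v_k$ range over $(0,r)$ and define $v_{j-1}=d_j+e_jv_j$. Induction using (5.2) gives $0<v_j<d_j$ for $j\ge1$, and $0<v_0<2$. Thus the pattern occurs on a subinterval of $[0,2]$ of length $r$. Finally, for $u\in[0,2]$ all the minimizing $v_j$ lie in $[0,2]$, which gives $0\le\psi\le6$. ∎

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for every $k\ge1$ and $\epsilon=4^{-k}$. With probability at least $10^{-3}$, problem (5.1) is strictly feasible, $\|X_*\|_2\le9$, and*

$$
\operatorname{err}(\epsilon)\ge\frac{c\sqrt\epsilon}{m}=\frac{c\sqrt\epsilon}{2+\log_2(1/\epsilon)}.
$$

*Proof.* The hypothesis of Lemma 5.1 holds with probability at least $1-(m-1)/m^2\ge3/4$. Fix such noise and let only $\xi$ vary. In the variables $w=(u,y,z)$, the slacks $s_i(w)$ do not depend on $\xi$, and

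$$
f(w)=-\log(u+\xi)-\log y.
$$

We show that the optimizer stays at a vertex over whole intervals of $\xi$, while the central point keeps moving.

Let $\bar u$ be a breakpoint of $\psi$, with adjacent slopes $\gamma$ and $\gamma+2r$. Put $\bar y=y_0-\psi(\bar u)\in[1,9]$. The optimizer has $u_*=\bar u$ exactly when

$$
\frac{\bar y}{\gamma+2r}\le x_*=\bar u+\xi\le\frac{\bar y}{\gamma}. \tag{5.3}
$$

This defines an interval $J\subset[-2,9]$ of values of $\xi$, of length at least $2r/9$. The $2^k-1$ such intervals are disjoint and have total length at least $1/9$. On each of them the problem is strictly feasible and $x_*\in[1/3,9]$. Lemma 2.1 then gives $x_\mu\in[1/9,27]$ and $y_\mu\in[1/3,27]$.

Fix $\xi\in J$. Let $w'$ be a feasible point with $u'=\bar u+r$ and $y'=\bar y-(\gamma+2r)r$. Lemma 5.1 guarantees that it exists and that $y'\ge1$. By convexity and (5.3),

$$
f(w')-f(w_*)\le r\Big(\frac{\gamma+2r}{y'}-\frac1{x_*+r}\Big)\le r\Big(\frac\gamma{\bar y}+11r-\frac\gamma{\bar y}+9r\Big)=20r^2.
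$$

For every feasible $w$, stationarity and convexity give

$$
\sum_i\frac{s_i(w)}{s_i(w_\mu)}=m+\frac{\langle\nabla f(w_\mu),w-w_\mu\rangle}{\mu}\le m+\frac{f(w)-f(w_*)}{\mu}.
$$

Since $m\mu=r^2$, applying this to $w'$ and $w_*$ yields

$$
\sum_i\frac{|s_i(w')-s_i(w_*)|}{s_i(w_\mu)}\le22m.
$$

Let $\mathcal H$ be the Hessian of $f-\mu\sum_i\log s_i$ at $w_\mu$, and let $\delta=w'-w_*$. Then

$$
\delta^T\mathcal H\delta\le\frac{r^2}{x_\mu^2}+\frac{9r^2}{y_\mu^2}+\mu(22m)^2\le525\,mr^2.
$$

Differentiating stationarity with respect to $\xi$ and using Cauchy–Schwarz, we obtain

$$
-\frac{du_\mu}{d\xi}=\frac{(\mathcal H^{-1})_{uu}}{x_\mu^2}\ge\frac{r^2}{x_\mu^2\,\delta^T\mathcal H\delta}\ge\frac{c_0}{m},\qquad c_0=\frac1{729\cdot525}.
$$

Since $u_*$ is constant on $J$, on at least half of $J$ we have

$$
|x_\mu-x_*|=|u_\mu-\bar u|\ge\frac{c_0|J|}{4m}\ge\frac{c_0r}{18m}.
$$

As $\|X_\mu\|_2\le27$, this is the claimed error bound. The density of $\xi$ exceeds $0.026$ on $[-2,9]$, so the probability is at least $\frac34\cdot\frac1{18}\cdot0.026>10^{-3}$. ∎

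Thus, once auxiliary variables are allowed, no bound of the form $C\epsilon^\alpha$ can hold with $\alpha>1/2$, failure probability below $10^{-3}$, and $C$ polynomial in the dimensions, the coefficients, $R$ and $1/\sigma$.

## 6. Application to the Covering Ellipsoid

We return to the test problem of [11]. Let $y_1,\dots,y_M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $N\ge2$ and $M\ge N+2$, and consider

$$
\min_{X\succ0,\ b}\ -\log\det X\qquad\text{s.t.}\qquad\|Xy_i-b\|_2^2\le1\quad(1\le i\le M). \tag{6.1}
$$

Its central point minimizes $-\log\det X-\mu\sum_i\log(1-\|Xy_i-b\|_2^2)$ and has certified gap $\epsilon=M\mu$. We define $\operatorname{err}$ and $K$ by (1.2) with this $\epsilon$.

Theorem 4.1 does not apply here, because $b$ is auxiliary and the randomness is in the coefficients. We first remove $b$ by the standard homogenization [8]. With $a_i=(y_i,1)$, consider

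$$
\min_{Q\succ0}\ -\log\det Q\qquad\text{s.t.}\qquad s_i=1-a_i^TQa_i\ge0. \tag{6.2}
$$

Almost surely this is a bounded, strictly feasible instance of (1.1) with $m=M$. Write $Q^\circ$ for the leading $N\times N$ block of $Q$, and put

$$
\theta(\epsilon)=\frac{N+2\epsilon}{N+1+2\epsilon}.
$$

**Lemma 6.1.** *We have $Q_{2\mu}^\circ=\theta(\epsilon)X_\mu^2$ and $Q_*^\circ=\theta(0)X_*^2$. For $\epsilon\le1/2$,*

$$
\operatorname{err}(\epsilon)\le2\sqrt{3D(Q_{2\mu},Q_*)}+\epsilon\le6\sqrt\epsilon. \tag{6.3}
$$

*Proof.* By completing the square, every feasible $Q$ can be written uniquely as

$$
(y,1)^TQ(y,1)=\theta\|Xy-b\|_2^2+1-\theta,\qquad 0<\theta<1,\quad X\succ0.
$$

Then $\det Q=(1-\theta)\theta^N(\det X)^2$ and $s_i=\theta(1-\|Xy_i-b\|_2^2)$. The barrier objective of (6.2) with parameter $2\mu$ is therefore twice that of (6.1), plus

$$
-\log(1-\theta)-(N+2\epsilon)\log\theta.
$$

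This term is minimized at $\theta(\epsilon)$. The same argument applies at $\mu=0$.

Let $Q=Q_{2\mu}$. The matrix $(Q^\circ)^{-1/2}Q_*^\circ(Q^\circ)^{-1/2}-I$ is a compression of $Q^{-1/2}Q_*Q^{-1/2}-I$ by a matrix with orthonormal columns. Also $0\le\theta(\epsilon)/\theta(0)-1\le\epsilon/N$. By Lemma 2.1, the matrix $F=X_\mu^{-1}X_*^2X_\mu^{-1}-I$ satisfies

$$
\|F\|_F\le2\sqrt{3D(Q,Q_*)}+\epsilon.
$$

The difference $\Delta=X_*-X_\mu$ solves $X_*\Delta+\Delta X_\mu=X_\mu FX_\mu$. Express this equation in an eigenbasis of $X_*$ on the left and of $X_\mu$ on the right. Each entry of $\Delta$ is then at most the corresponding entry of $X_\mu F$ in absolute value. Hence $\|\Delta\|_F\le\|X_\mu\|_2\|F\|_F$. The last inequality in (6.3) follows from $D(Q,Q_*)\le2\epsilon$. ∎

**Theorem 6.2.** *For problem (6.1) and every $t>0$,*

$$
\mathbb P(K>t)\le\frac{3010\,M^{5/2}N^{1/2}}{t}.
$$

*Proof.* We apply Theorem 3.2 to (6.2). Write $Q=Q_\nu$. Since $|a_i^T\delta a_i|\le(a_i^TQa_i)|\delta|\le|\delta|$, we can take $\kappa=\sqrt M$. Here $\Phi_\nu=\sum_ig'(s_i)\bar P_{ii}$, where $\bar P_{ii}=\langle E_{ii},\bar PE_{ii}\rangle$. Stationarity reads

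$$
Q^{-1}=\sum_j\omega_ja_ja_j^T,\qquad \omega_j=\nu/s_j. \tag{6.4}
$$

Fix $i$ and move only the point $a_i$, with velocity $v=a_i-\frac1M\sum_ja_j$. The last coordinate of $v$ is zero, so this is a motion of $y_i$. Denote derivatives by dots and set $\zeta=a_i^TQv$. Differentiating (6.4) gives

$$
(H/\nu+\tilde{\mathcal A}^*\tilde{\mathcal A})\dot Q=\frac{2\zeta}{s_i}\tilde{\mathcal A}^*E_{ii}-\frac{a_iv^T+va_i^T}{s_i}.
$$

Pairing with $\delta=\delta_{E_{ii}}$ and using $\dot s_i=-a_i^T\dot Qa_i-2\zeta$, we find

$$
-\dot s_i=2\zeta\bar P_{ii}+2a_i^T\delta v. \tag{6.5}
$$

Since $v^TQv\le4$, (2.4) gives $|a_i^T\delta v|\le2|\delta|\le2\sqrt{\nu\bar P_{ii}}$.

Next we bound $\zeta$. The last column of (6.4) gives $\sum_j\omega_ja_i^TQa_j=1$. Pairing (6.4) with $Q$ gives $\sum_j\omega_j\ge N+1$. Thus some $j$ has $a_i^TQa_j\le1/2$, while all these products are at most $1$. It follows that $\zeta\ge\frac1{2M}-s_i$. Substituting in (6.5),

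$$
-\dot s_i\ge\frac{\bar P_{ii}}M-2s_i-4\sqrt{\nu\bar P_{ii}}\ge\frac{\bar P_{ii}}{2M}-2s_i-8M\nu.
$$

Multiplying by $g'(s_i)$ and using (3.2) yields

$$
g'(s_i)\bar P_{ii}\le2M\Big(-g'(s_i)\dot s_i+\frac{4\kappa}t+\frac{32M}{t^2}\Big). \tag{6.6}
$$

The points other than $y_i$ almost surely span $\mathbb R^N$ affinely. Conditionally on them, $g(s_i)$ is a bounded smooth function of $y_i$, and $g'(s_i)\dot s_i$ is bounded by (6.5). Gaussian integration by parts in $y_i$ gives

$$
\mathbb E[g'(s_i)\dot s_i]=\mathbb E\Big[g(s_i)\Big(\big(1-\tfrac1M\big)(\|y_i\|_2^2-N)-\tfrac1M\sum_{j\ne i}y_j^Ty_i\Big)\Big].
$$

The factor multiplying $g(s_i)$ has second moment at most $2N$. The expectation is therefore at most $2\pi\kappa\sqrt{2N}/t$ in absolute value. Summing (6.6) over $i$, we obtain

$$
\mathbb E\Phi_\nu\le\frac{70M^{5/2}N^{1/2}}t\qquad(t\ge\sqrt M).
$$

By Theorem 3.2 and (6.3), outside an event of at most this probability we have $K\le24\sqrt3\,t+1\le43t$. Rescaling $t$ proves the theorem, whose bound is trivial for the remaining values of $t$. ∎

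The matching lower bound comes from samples in which one point lies just inside the optimal ellipsoid.

**Theorem 6.3.** *There are $c,h_0>0$, depending only on $M$ and $N$, such that for problem (6.1),*

$$
\mathbb P\big(\operatorname{err}(\epsilon)\ge c\,\epsilon/h\big)\ge c\,h\qquad\text{whenever }\sqrt\epsilon\le h\le h_0.
$$

*Proof.* Constants in this proof depend only on $M$ and $N$. Restrict $(y_1,\dots,y_{N+1})$ to a fixed compact set of nondegenerate simplices with positive probability. Let $T=[a_1\ \cdots\ a_{N+1}]$. The vectors $u_i=T^{-1}a_i$ are the barycentric coordinates of the points. We require that

$$
\|u_i\|_2\le1\ \text{ and }\ u_{i1}u_{i2}\ge\tfrac14\quad(i>N+1),\qquad \|u_{N+2}\|_2^2\ge1-h.
$$

The point $(\frac23,\frac23,-\frac13,0,\dots,0)$ has coordinate sum $1$ and norm $1$, and the product of its first two coordinates exceeds $\frac14$. Given the simplex, the densities of the remaining points are bounded below near it. Hence this event has probability at least $c_1h$, with $c_1>0$.

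On this event, Hadamard's inequality gives $T^TQ_*T=I$. Put $Y=T^TQ_{2\mu}T$ and $\varrho=\|Y-I\|_2$. By Lemma 2.1, $\varrho\le\sqrt{6\epsilon}$ and $\|Y^{-1}-I\|_2\le3\varrho$. Stationarity becomes

$$
Y^{-1}=\sum_i\omega_iu_iu_i^T,\qquad \omega_i=\frac{2\mu}{1-u_i^TYu_i}.
$$

The first $N+1$ vectors $u_i$ are the coordinate vectors. The $(1,2)$ entry of this identity therefore gives

$$
\sum_{i>N+1}\omega_i\le12\varrho. \tag{6.7}
$$

Since $\omega_{N+2}\ge2\mu/(h+\varrho)$ and $\varrho\le\sqrt6\,h$, it follows that

$$
\varrho\ge\frac{\mu}{21h}. \tag{6.8}
$$

It remains to transfer this error from $Q$ to $X$. For $j\le N+1$, the diagonal entries and (6.7) give $\omega_j\ge1-15\varrho\ge1/2$, provided $h_0$ is small. Thus $|1-Y_{jj}|\le4\mu$. For distinct $j,l\le N+1$, Lemma 6.1 gives

$$
Y_{jj}+Y_{ll}-2Y_{jl}=\theta(\epsilon)\|X_\mu(y_j-y_l)\|_2^2,\qquad 2=\theta(0)\|X_*(y_j-y_l)\|_2^2.
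$$

The vertices and the matrices $X_*,X_\mu$ are uniformly bounded on our event. Subtracting the two identities yields $|Y_{jl}|\le C(\epsilon+\operatorname{err}(\epsilon))$. Hence

$$
\varrho\le C'(\epsilon+\operatorname{err}(\epsilon)).
$$

Together with (6.8), this proves the claim after decreasing $h_0$. ∎

**Corollary 6.4.** *For problem (6.1) with fixed $N\ge2$ and $M\ge N+2$, the relations (1.3) hold. Moreover, there are $c',C'>0$ depending on $M,N$ with the following property. For $0<\alpha,\delta,\epsilon\le c'$, the guarantee $\mathbb P(\operatorname{err}(\epsilon)\ge\delta)\le\alpha$*

- *holds if $\epsilon\le c'\delta\max\{\delta,\alpha\}$;*
- *fails if $\epsilon\ge C'\delta\max\{\delta,\alpha\}$.*

*Proof.* The upper bounds in (1.3) follow from (4.1), (6.3) and Theorem 6.2. For $p>1$, the lower bound is Theorem 6.3 with $h=\sqrt\epsilon$. For $p=1$, integrate $\mathbb P(\operatorname{err}(\epsilon)\ge x)\ge c^2\epsilon/x$ over $c\epsilon/h_0\le x\le c\sqrt\epsilon$.

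The sufficient condition follows from (6.3) when $\delta\ge\alpha$, and from Theorem 6.2 otherwise. For the failure, apply Theorem 6.3 with $h=\min\{h_0,c\epsilon/\delta\}$. If $c'$ is small and $C'$ is large, then $h\ge\sqrt\epsilon$ and $ch>\alpha$. ∎

## 7. Future Work and Conclusions

On the Gaussian test problem of [11], reaching error $\delta$ with failure probability $\alpha$ on the central path requires a gap of order $\delta\max\{\delta,\alpha\}$, and such a gap suffices. This compares with $\delta^3$ for the closed-form criterion of [11] and $\delta^2$ for its Lambert form. Nearly degenerate samples hold the root mean square exponent at exactly $3/4$. Under noise in the constant term, a similar gain holds for bounded LMIs in $X$ alone, while auxiliary variables can remove it up to a logarithmic factor.

Several questions remain. We do not claim that the powers of $m$, $M$ and $N$ in the upper bounds are optimal, and the constant in Theorem 6.3 may be very small in high dimension. The example of Section 5 uses a different instance for each gap and leaves the coefficients unperturbed, so the effect of coefficient noise on general auxiliary variables is open. It would also be useful to know which neighborhoods of the central path preserve the exponents in (1.3).
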